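# A Short Proof of the A Priori Error Estimate for Shallow PINNs Applied to Elliptic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a shallow physics informed neural network with $N$ neurons, trained on $N_\Omega$ interior and $N_{\partial\Omega}$ boundary points. Zerbinati's a priori estimate bounds its expected error by $O(N^{-1/2}+N_\Omega^{-1/4}+N_{\partial\Omega}^{-1/4})$. We give a self-contained proof that uses no Rademacher complexity. Since the loss is quadratic, only pairs of neurons matter. Their quadrature error is a function of finitely many parameters, which we bound by integrating along segments. We also correct the constants of the original statement.

## 1. Introduction

Neural networks serve as trial functions in the deep Ritz method of E and Yu (2018) and in the physics informed neural networks (PINNs) of Raissi et al. (2019). The first method minimizes an energy, while the second minimizes the strong residual at collocation points. Zerbinati (2022) studied PINNs within the Galerkin least squares framework of Bochev and Gunzburger (2009). His main result, Theorem 14, concerns an elliptic problem of order $m$ with bounded coefficients and data, an activation in $W^{m+1,\infty}$, and a solution in the Barron space. In the notation recalled below it reads

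$$
\mathbb E\|u-u_h\|_X\le 2C_XK_{\mathbb D}\|u\|_{\mathcal K(\mathbb D)}N^{-1/2}+3C_aN_\Omega^{-1/4}+3C_bN_{\partial\Omega}^{-1/4}. \tag{1}
$$

Here $C_X=1$ is the type 2 constant of the Hilbert space $X$, $C_a=MK_a\max\{K_{\mathbb D},2\|f\|_\infty\}$ and $C_b=MK_b\max\{K_{\mathbb D},2\|g\|_\infty\}$.

The difficulty in such estimates is to control the quadrature error over all networks at once. The shortest earlier argument known to us is that of Hong et al. (2021) and Siegel et al. (2023), on which (1) relies. It symmetrizes the error and applies contraction inequalities to the square, the coefficients and the activation. It then uses the Rademacher complexity of convex hulls and of linear classes. Weights and biases are confined to a compact set. Luo and Yang (2020) give a related analysis, and Xu et al. (2025) obtain faster rates for $\mathrm{ReLU}^2$ networks by localization.

Our aim is to replace this sequence of tools by one calculus lemma. We obtain all three rates of (1) under the same regularity, with no logarithmic loss and with arbitrary biases. We use neither a bound on the data nor the unisolvence Assumption 4.1 of Zerbinati (2022).

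The printed statement needs some repair. It tacitly requires $M\ge\|u\|_{\mathcal K(\mathbb D)}$ and a restriction on the inner weights, without which its right-hand side is infinite. Its constants also omit the stability of the problem, and Remark 6 shows that they are false as they stand.

Section 2 gives a quasi-optimality lemma for least squares collocation. Section 3 describes the networks and their approximation rate. Section 4 bounds the quadrature error and proves the estimate. The individual devices are classical and are credited where they occur. Our contribution is the proof obtained by combining them.

## 2. Galerkin Least Squares

Let $\Omega\subset\mathbb R^d$ be a bounded domain. Let $\mu_\Omega$ and $\mu_{\partial\Omega}$ be probability measures on $\Omega$ and $\partial\Omega$, for instance the uniform ones, and put $Y=L^2(\mu_\Omega)\times L^2(\mu_{\partial\Omega})$. Let $X$ be a real Hilbert space of functions on $\Omega$. Let $Q=(\mathcal L,\mathcal B):X\to Y$ be a bounded, injective Fredholm operator, given on $X\cap C^m(\overline\Omega)$ by

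$$
\mathcal Lv=\sum_{|\alpha|\le m}a_\alpha\partial^\alpha v,\qquad \mathcal Bv=\sum_{|\alpha|\le m}b_\alpha\partial^\alpha v .
$$

The coefficients are measurable, with $|a_\alpha|\le K_a$ and $|b_\alpha|\le K_b$. Coefficients and data may be vector valued, which allows several boundary conditions.

Throughout, $u\in X$ solves $Qu=F=(f,g)$. Since $Q$ has closed range, the bounded inverse theorem gives $C_1>0$ with

$$
C_1\|v\|_X\le\|Qv\|_Y\qquad(v\in X). \tag{2}
$$

Draw independent points $\omega_i\sim\mu_\Omega$ and $\beta_i\sim\mu_{\partial\Omega}$. For a pair of functions $y=(y_1,y_2)$ define the seminorm

$$
\|y\|_h^2=\frac1{N_\Omega}\sum_{i=1}^{N_\Omega}|y_1(\omega_i)|^2+\frac1{N_{\partial\Omega}}\sum_{i=1}^{N_{\partial\Omega}}|y_2(\beta_i)|^2 .
$$

For fixed $y$ we have $\mathbb E\|y\|_h^2=\|y\|_Y^2$, and so $\mathbb E\|y\|_h\le\|y\|_Y$.

Given a trial set $V\subset X\cap C^m(\overline\Omega)$ and a tolerance $\delta\ge0$, a *discrete solution* is any $u_h\in V$, depending measurably on the points, such that

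$$
\|Qu_h-F\|_h\le\inf_{v\in V}\|Qv-F\|_h+\delta. \tag{3}
$$

Minimizers of the loss correspond to $\delta=0$. The following lemma is of Céa–Strang type; compare Zeinhofer et al. (2024, Theorem 2).

**Lemma 1.** *Let $V\subset W\subset X\cap C^m(\overline\Omega)$, with $u$ in the $X$-closure of $W$. Let $\Delta\ge0$ be a random variable such that*

$$
\|Q(v-v')\|_Y^2\le\|Q(v-v')\|_h^2+\Delta\qquad\text{for all }v,v'\in W.
$$

*Then*

$$
\mathbb E\|Qu_h-F\|_Y\le\inf_{v\in V}\|Qv-F\|_Y+(\mathbb E\Delta)^{1/2}+\delta .
$$

*Proof.* Fix $v\in V$ and $v'\in W$. By the hypothesis, the triangle inequality and (3),

$$
\begin{aligned}
\|Qu_h-F\|_Y&\le\|Q(u_h-v')\|_h+\Delta^{1/2}+\|Qv'-F\|_Y\\
&\le\|Qv-F\|_h+\delta+\|Qv'-F\|_h+\Delta^{1/2}+\|Qv'-F\|_Y .
\end{aligned}
$$

Take expectations. The two terms containing $v'$ contribute at most $2\|Q(v'-u)\|_Y$, which tends to zero as $v'\to u$. ∎

## 3. Physics Informed Neural Networks

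Let $\sigma\in W^{m+1,\infty}(\mathbb R)$, so that $\sigma,\dots,\sigma^{(m)}$ are bounded and Lipschitz. Fix $R>0$ and any nonempty dictionary

$$
\mathbb D\subset\{\sigma(w\cdot x+b):|w|\le R,\ b\in\mathbb R\},\qquad K_{\mathbb D}:=\sup_{\varphi\in\mathbb D}\|\varphi\|_X<\infty .
$$

Zerbinati (2022) writes $w\in\mathbb R^d$ but also assumes $K_{\mathbb D}<\infty$. These two requirements are incompatible for a uniformly elliptic $\mathcal L$ of order $m\ge1$, uniform $\mu_\Omega$ and nonconstant $\sigma$. Indeed, choose $b$ with $\sigma^{(m)}(b)\ne0$ and $y\in\Omega$, and put $\varphi_t=\sigma(t(x_1-y_1)+b)$. For large $t$ we have $|\mathcal L\varphi_t|\ge ct^m$ on a slab of width $c/t$, so $\|Q\varphi_t\|_Y\to\infty$. We therefore bound the weights, as Hong et al. (2021) do.

A *shallow PINN* is a discrete solution (3) in the trial set

$$
\Sigma_{N,M}=\Big\{\sum_{j=1}^Nc_j\varphi_j:\ \varphi_j\in\mathbb D,\ \sum_j|c_j|\le M\Big\}.
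$$

Let $B_1(\mathbb D)$ be the closed convex hull of $\pm\mathbb D$ in $X$. The *Barron space* $\mathcal K(\mathbb D)$ consists of the functions for which $\|u\|_{\mathcal K(\mathbb D)}=\inf\{t>0:u\in tB_1(\mathbb D)\}$ is finite. The next lemma and its proof are Maurey's; see Pisier (1981) and Barron (1993).

**Lemma 2.** *If $\|u\|_{\mathcal K(\mathbb D)}\le M$, then*

$$
\inf_{v\in\Sigma_{N,M}}\|u-v\|_X\le K_{\mathbb D}\|u\|_{\mathcal K(\mathbb D)}N^{-1/2}.
$$

*Proof.* Put $t=\|u\|_{\mathcal K(\mathbb D)}$, and let $y$ be a convex combination of elements of $\pm t\mathbb D$. Draw $N$ of these elements independently, using the convex weights as probabilities. Their mean $v$ lies in $\Sigma_{N,M}$, and $\mathbb E\|v-y\|_X^2\le t^2K_{\mathbb D}^2/N$. Thus $y$ is within distance $tK_{\mathbb D}N^{-1/2}$ of $\Sigma_{N,M}$. The same holds for $u$, which is a limit of such $y$. ∎

## 4. A Priori Error Estimate

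For independent points $x_1,\dots,x_n$ with law $\mu$ on $\overline\Omega$, denote the quadrature error by

$$
\mathcal E(y)=\int y\,d\mu-\frac1n\sum_{i=1}^ny(x_i).
$$

We first bound it uniformly over a Lipschitz family of integrands. The proof is the usual one for Morrey's inequality (Gilbarg and Trudinger, 2001, Chapter 7), followed by an elementary case of the Marcinkiewicz–Zygmund inequality. Bounding a random field by Sobolev embedding is a classical device. Gonon et al. (2022), for example, apply it to Monte Carlo errors in the space variable. We shall apply it in the parameters of two neurons.

**Lemma 3.** *Let $\Theta\subset\mathbb R^D$ be compact and convex with nonempty interior, and let $\lambda\ge1$. Suppose that $\Phi(x,\theta)$ is real, measurable in $x$, and satisfies*

$$
|\Phi(x,\theta)|\le A,\qquad|\Phi(x,\theta)-\Phi(x,\theta')|\le\lambda A\,\frac{|\theta-\theta'|}{\operatorname{diam}\Theta}.
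$$

*Then $G(\theta)=\mathcal E(\Phi(\cdot,\theta))$ satisfies*

$$
\Big(\mathbb E\sup_\Theta|G|^2\Big)^{1/2}\le11\,A\,\lambda^{1/4}\sqrt{D/n}.
$$

*Proof.* Rescale so that $\operatorname{diam}\Theta=1$. We may assume that $\Phi$ is $C^1$ in $\theta$. Indeed, extending it by the nearest point projection onto $\Theta$ and mollifying preserves both bounds and approximates $\Phi$ uniformly.

For $\theta,z\in\Theta$,

$$
G(\theta)=G\big(\theta+\lambda^{-1}(z-\theta)\big)-\int_0^{1/\lambda}\nabla G\big(\theta+t(z-\theta)\big)\cdot(z-\theta)\,dt .
$$

Put $p=4D$, and let $\|\cdot\|_p$ be the $L^p$ norm for the uniform probability on $\Theta$. For $0<t\le1$, the map $z\mapsto\theta+t(z-\theta)$ sends $\Theta$ into itself with Jacobian $t^D$. Composition with it therefore multiplies $\|\cdot\|_p$ by at most $t^{-D/p}=t^{-1/4}$. Taking this norm in $z$ gives

$$
\sup_\Theta|G|\le\lambda^{1/4}\|G\|_p+\tfrac43\lambda^{-3/4}\|\nabla G\|_p . \tag{4}
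$$

It remains to estimate moments at a fixed $\theta$. Let $\xi_1,\dots,\xi_n$ be independent centred vectors with $|\xi_i|\le1$, and expand $|\sum_i\xi_i|^{2q}=(\sum_{i,j}\xi_i\cdot\xi_j)^q$. A term in which some index occurs exactly once has mean zero. Every other term involves at most $q$ distinct indices. The number of such terms is at most $\binom nq q^{2q}\le(enq)^q$ if $n\ge q$, and at most $n^{2q}\le(nq)^q$ otherwise. Hence

$$
\Big(\mathbb E\Big|\frac1n\sum_i\xi_i\Big|^{2q}\Big)^{1/(2q)}\le\sqrt{eq/n}. \tag{5}
$$

Now $G(\theta)$ and $\nabla G(\theta)$ are means of independent centred variables bounded by $2A$ and $2\lambda A$, respectively. By (4), Fubini's theorem and (5) with $q=2D$,

$$
\Big(\mathbb E\sup_\Theta|G|^p\Big)^{1/p}\le\big(1+\tfrac43\big)\lambda^{1/4}\cdot2A\sqrt{2eD/n}\le11A\lambda^{1/4}\sqrt{D/n}.
$$

Since $p\ge2$, the lemma follows. ∎

Below, $C$ and $\Lambda$ denote constants that depend only on $d$, $m$, $R$, $\rho=\sup_\Omega|x|$ and $\|\sigma\|_{W^{m+1,\infty}}$. All suprema over neurons are suprema of continuous functions of their parameters, so they are measurable.

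**Corollary 4.** *Let $\mathcal E_\Omega$ and $\mathcal E_{\partial\Omega}$ be the quadrature errors for the points $\omega_i$ and $\beta_i$, and put*

$$
\Gamma_\Omega=\sup_{\varphi,\psi\in\mathbb D}|\mathcal E_\Omega(\mathcal L\varphi\cdot\mathcal L\psi)|,\qquad
\Gamma_{\partial\Omega}=\sup_{\varphi,\psi\in\mathbb D}|\mathcal E_{\partial\Omega}(\mathcal B\varphi\cdot\mathcal B\psi)| .
$$

*Then $\mathbb E\Gamma_\Omega\le\Lambda^2K_a^2N_\Omega^{-1/2}$ and $\mathbb E\Gamma_{\partial\Omega}\le\Lambda^2K_b^2N_{\partial\Omega}^{-1/2}$.*

*Proof.* The two bounds have the same proof, so we treat $\Gamma_\Omega$.

*Bounded biases.* Suppose that the neurons also satisfy $|b|\le R$. For $|\alpha|\le m$, the function

$$
\partial^\alpha_x\sigma(w\cdot x+b)=w^\alpha\sigma^{(|\alpha|)}(w\cdot x+b)
$$

is bounded and Lipschitz in $(w,b)$, uniformly in $x\in\overline\Omega$. So Lemma 3 applies to $\Phi=\mathcal L\varphi\cdot\mathcal L\psi$, with $\theta=(w,b,w',b')$, $D=2d+2$, $A=CK_a^2$ and $\lambda=C$, and gives the claim.

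After enlarging $R$, this covers every compact parameter set, which is the setting of the Rademacher argument. The rest of the proof serves only to remove that restriction on $b$.

*Arbitrary biases.* Let $T=R\rho$, and let $\chi_j(t)=\cos\frac{j\pi(t+T)}{2T}$, $j\ge0$, be the cosine basis of $[-T,T]$. Expand $t\mapsto w^\alpha\sigma^{(|\alpha|)}(t+b)$ in this basis. Bessel's inequality for this function and its derivative gives, for every $b$,

$$
\partial^\alpha\varphi(x)=\sum_jc_j\chi_j(w\cdot x),\qquad\sum_j(1+j)^2c_j^2\le C .
$$

In particular the series converges absolutely and uniformly on $\overline\Omega$. Fix $\alpha,\alpha'$, write $a=a_\alpha\cdot a_{\alpha'}$, and put

$$
Z_{jk}=\sup_{|w|,|w'|\le R}\big|\mathcal E_\Omega\big(a\,\chi_j(w\cdot x)\chi_k(w'\cdot x)\big)\big| .
$$

Lemma 3 applies to $Z_{jk}$ with $D=2d$, $A=K_a^2$ and $\lambda=5(1+j)(1+k)$. Together with the Cauchy–Schwarz inequality, it gives

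$$
\mathbb E\sup_{\varphi,\psi\in\mathbb D}\big|\mathcal E_\Omega(a\,\partial^\alpha\varphi\,\partial^{\alpha'}\psi)\big|^2
\le C\sum_{j,k}\frac{\mathbb EZ_{jk}^2}{(1+j)^2(1+k)^2}
\le\frac{CK_a^4}{N_\Omega}\Big(\sum_j(1+j)^{-3/2}\Big)^2 .
$$

Take square roots and sum over $\alpha,\alpha'$. ∎

We can now prove the error estimate. The passage from pairs of neurons to networks bounds a quadratic form on an $\ell^1$ ball by its largest entry. This step is familiar from the analysis of the Lasso (van de Geer and Bühlmann, 2009).

**Theorem 5.** *Let $Qu=F$ be as in Section 2, and let $\sigma\in W^{m+1,\infty}(\mathbb R)$ and $\mathbb D$ be as in Section 3. Suppose that $\|u\|_{\mathcal K(\mathbb D)}\le M$. Then, for all $N,N_\Omega,N_{\partial\Omega}\ge1$, every shallow PINN $u_h\in\Sigma_{N,M}$ satisfies*

$$
\mathbb E\|u-u_h\|_X\le\frac{\|Q\|}{C_1}K_{\mathbb D}\|u\|_{\mathcal K(\mathbb D)}N^{-1/2}
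+\frac{2\Lambda M}{C_1}\Big(K_aN_\Omega^{-1/4}+K_bN_{\partial\Omega}^{-1/4}\Big)+\frac\delta{C_1}.
$$

*Proof.* Take $V=\Sigma_{N,M}$ and $W=\bigcup_k\Sigma_{k,M}$. By Lemma 2, $u$ lies in the closure of $W$. A difference of two elements of $W$ has the form $z=\sum_jc_j\varphi_j$ with $\sum_j|c_j|\le2M$. Therefore

$$
\begin{aligned}
\|Qz\|_Y^2-\|Qz\|_h^2&=\sum_{j,k}c_jc_k\Big(\mathcal E_\Omega(\mathcal L\varphi_j\cdot\mathcal L\varphi_k)+\mathcal E_{\partial\Omega}(\mathcal B\varphi_j\cdot\mathcal B\varphi_k)\Big)\\
&\le4M^2(\Gamma_\Omega+\Gamma_{\partial\Omega})=:\Delta .
\end{aligned}
$$

Lemma 1 and Corollary 4 give

$$
\mathbb E\|Q(u_h-u)\|_Y\le\inf_{v\in\Sigma_{N,M}}\|Q(v-u)\|_Y+2\Lambda M\Big(K_aN_\Omega^{-1/4}+K_bN_{\partial\Omega}^{-1/4}\Big)+\delta. \tag{6}
$$

Apply (2) on the left and Lemma 2 on the right. ∎

For $\delta=0$ this is (1) with corrected constants. In the least squares norm $\|v\|_X=\|Qv\|_Y$, the factor $\|Q\|/C_1$ equals $1$, where (1) has $2$. The following remark is not part of the proof. It shows that a correction is unavoidable.

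**Remark 6.** Take $\Omega=(0,\pi)$ with uniform measures, $X=H^2(\Omega)$ and $\mathbb D=\{\sin(wx+b):|w|\le2,\ b\in\mathbb R\}$. Let $\varepsilon>0$ be small.

*The sampling constants in (1) fail.* Let $Qv=\varepsilon(v'',v|_{\partial\Omega})$, $u=0$, $N=2$, $M=1$ and $N_\Omega=1$. The network

$$
u_h=\tfrac19(\sin2x-8\cos\omega_1\sin x)
$$

has zero loss and norm at least $\frac19\|\sin2x\|_{L^2}$. The right-hand side of (1) is $O(\varepsilon)$.

*The first constant must depend on $Q$.* Let $u=\sin x+\sin2x$, $N=1$, $M=1/\varepsilon$, and

$$
Qv=(v''+\varepsilon u''v,\ \varepsilon^2v|_{\partial\Omega}).
$$

For small $\varepsilon$ this is an isomorphism, by perturbation of the Dirichlet problem. The constant network $1/\varepsilon$ has residual $O(\varepsilon)$. By (6), every minimizer satisfies $\mathbb E\|Q(u_h-u)\|_Y=O(\varepsilon)$ once the samples are large enough.

On the other hand, $u_h''$ solves $y''=-w^2y$ for some $|w|\le2$. The set of all such solutions is closed in $L^2$ and does not contain $u''$. Hence there is $c>0$, independent of $\varepsilon$, with

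$$
c\le\|(u_h-u)''\|_{L^2}\le\sqrt\pi\,\|Q(u_h-u)\|_Y+5\varepsilon\|u_h-u\|_X .
$$

Thus $\mathbb E\|u-u_h\|_X\ge c/(10\varepsilon)$ for small $\varepsilon$ and large samples. As the samples grow, the right-hand side of (1) tends to a limit of at most $4K_{\mathbb D}$.

## 5. Conclusion

The a priori estimate for shallow PINNs follows from Maurey's lemma, the triangle inequality and one integration along segments in parameter space. The argument also shows the role of the hypothesis $\sigma\in W^{m+1,\infty}$: the operator uses $m$ derivatives, and the last one makes the quadrature bound uniform over neurons.

The residual bound (6) does not use (2). It therefore controls the error in any weaker norm for which the problem is stable, such as the $H^{1/2}$ norm for the Dirichlet problem (Zeinhofer et al., 2024).

The dimension enters $\Lambda$ only through $D$ and the number of multi-indices. So $\Lambda$ grows polynomially in $d$ when $m$, $R$, $\rho$ and $\sigma$ are fixed. The factor $D^{1/4}$ comes from our method, and we do not claim that the constants or rates are optimal. As in the original estimate, finding a network that satisfies (3) is a separate problem.
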